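# Optimal Graph Clustering without Knowing the Popularities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Popularity-Adjusted Block Model (PABM), each vertex has one popularity parameter per cluster. Dreveton, Liu, Grossglauser and Thiran (2025) characterized the optimal clustering error up to a factor $1+o(1)$ in the exponent, using an exhaustive search that is given all these parameters. We improve their result in two ways. When the parameters are given and the labeling is separated from its competitors, we determine the optimal error up to a constant factor and attain it in polynomial time. When they are not given, we show that their rate is in general unattainable. We find the exponent that replaces it, both for arbitrary popularities and for popularities sampled from an unknown law. These exponents are attained by polynomial-time algorithms whose only input is the graph. The average degree may diverge arbitrarily slowly, and the usual rank-$k^2$ assumption is replaced by a necessary identifiability condition. As a consequence, we obtain the exact recovery threshold of PABM.

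## 1 Introduction

Block models make it possible to ask precisely how well the vertices of a graph can be clustered. The answer usually comes from a one-vertex problem, in which a genie reveals the parameters and all the other labels. In the stochastic block model (SBM), revealing the parameters costs nothing, because there are few of them. A model with several parameters per vertex is different. The only edges that carry information about a vertex's parameters are those that must also determine its label. We therefore ask: *what is the optimal clustering error when only the graph is observed?*

**Block models with popularity parameters.** In the PABM of Sengupta and Chen (2018), vertices $i$ and $j$ with labels $z_i,z_j\in[k]$ are adjacent with probability $\rho\lambda_{iz_j}\lambda_{jz_i}B_{z_iz_j}$. Taking $\lambda_{ia}=1$ gives the SBM, and taking $\lambda_{ia}=\theta_i$ gives the degree-corrected block model (DCBM). Degrees are of order $d=n\rho$. Dreveton et al. (2025) identify the optimal error as $R^{1+o(1)}$, where
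$$R=\frac1n\sum_i e^{-\mathrm{Chernoff}(i,z)}$$
and $\mathrm{Chernoff}(i,z)$ is the exponent of the genie-aided test for vertex $i$. Their estimator maximizes the likelihood over all $k^n$ labelings, using the true $B$ and the $nk$ true popularities.

**Optimal error rate: from known to unknown popularities.** We prove matching lower and upper bounds in three settings. The quantities $\bar R$ and $D(\nu)$ are defined in Section 2.2.

| Popularities | Optimal error | Running time | Reference |
|---|---|---|---|
| known | $R^{1+o(1)}$ | exponential | Dreveton et al. (2025) |
| known | $\Theta(R/\sqrt d)$ | polynomial | Theorems 1 and 2 |
| unknown, arbitrary | $e^{o(d)}\bar R$ | polynomial | Theorems 4(a) and 5(a) |
| unknown, sampled from $\nu$ | $e^{-(D(\nu)+o(1))d}$ | polynomial | Theorems 4(b) and 5(b) |

For arbitrary unknown popularities, the number of neighbors that a vertex has in each cluster says nothing about its label. Only the identity of these neighbors matters. For sampled popularities, the range of possible values can be learned, and the counts become useful again. Even then, the exponent with known parameters can exceed the attainable one by an arbitrarily large factor. In the homogeneous examples of Dreveton et al., however, nothing is lost.

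Section 2 states the results, and Section 3 describes the algorithms. Sections 4 and 5 contain related work and conclusions. The proofs are in the appendices.

**Notations.** For a matrix $X$, let $\|X\|_1=\sum_{ij}|X_{ij}|$ and $\|X\|_{\infty\to1}=\max_{s,s'\in[-1,1]^n}s^\top Xs'$. The Hamming distance is $\mathrm{Ham}$. The labeling $z^{ia}$ is $z$ with its $i$-th entry replaced by $a$. The letters $c,C$ denote positive constants, independent of $n$, that may change between occurrences. All inequalities are for $n$ large enough.

## 2 Optimal Error Rates with Known and Unknown Popularities

### 2.1 Model Definition and Parameter Space

Let $B$ be a symmetric $k\times k$ matrix and let $\Lambda=(\lambda_{ia})$ have rows $\lambda_i$. For $z\in[k]^n$ and all $i,j\in[n]$, set
$$P_{ij}(z)=\rho\,\lambda_{iz_j}\lambda_{jz_i}B_{z_iz_j}.$$
Under $\mathbb E_z$, the adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Ber}(P_{ij}(z))$, $i<j$, are independent. The true labeling is $z^*$, and $P=P(z^*)$. An estimator may use more than $k$ labels, so we take $\hat z\in[n]^n$ and
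$$\mathrm{loss}(z,\hat z)=\frac1n\min_{\tau\in\mathrm{Sym}(n)}\mathrm{Ham}(z,\tau\circ\hat z).$$
The following assumption is in force throughout.

**Assumption 1.** The numbers $k\ge2$ and $L\ge1$ are fixed. All $B_{ab}$ and $\lambda_{ia}$ lie in $[1/L,L]$ and may depend on $n$. Moreover, $\rho\to0$ and $d=n\rho\to\infty$.

With $M=L^3$, all edge probabilities lie in $[\rho/M,M\rho]$.

**Separated labelings.** Call $\tau\in\mathrm{Sym}(k)$ a *symmetry* if $P(\tau\circ z)=P(z)$ for all $z$. Let $\mathrm{dist}(z,z')$ be the minimum of $\mathrm{Ham}(\tau\circ z,z')$ over symmetries $\tau$. For $\alpha>0$, let $\mathcal Z_n(\alpha)$ be the set of labelings $z$ whose clusters all have at least $\alpha n$ vertices and which satisfy
$$\|P(z')-P(z)\|_1\ge\alpha d\cdot\mathrm{dist}(z',z)\qquad\text{for all }z'\in[k]^n.\tag{1}$$

**Types.** The *type* of vertex $i$ is $x_i=(z_i^*,\mu_i)$, where $\mu_{ib}=\lambda_{ib}\sqrt{B_{z_i^*b}}$. It belongs to $\mathcal X=[k]\times[M^{-1/2},M^{1/2}]^k$, and
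$$P_{ij}=\rho W(x_i,x_j),\qquad W\big((a,\mu),(b,\mu')\big)=\mu_b\mu'_a.$$
Conversely, any array of types defines a PABM. Write $\nu_n$ for the empirical law of the types. The letter $\nu$ denotes a fixed law on $\mathcal X$ that gives positive mass to every label. Its support is $S=S_1\cup\dots\cup S_k$, where $S_a$ is the part with label $a$.

A family of subsets of $\mathcal X$ is *compatible* if $W$ has rank at most one on $T\times T'$ for all members $T,T'$, including $T=T'$. The law $\nu$ is *identifiable* if $\{S_1,\dots,S_k\}$ is the only compatible partition of $S$ into at most $k$ sets.

**Assumption 2.** The law $\nu_n$ converges weakly to an identifiable law $\nu$.

### 2.2 Three Information-Theoretic Divergences

**Known popularities.** The Chernoff information between two discrete laws is $\max_{t\in[0,1]}\big(-\log\sum_\omega\mathbb P(\omega)^{1-t}\mathbb Q(\omega)^t\big)$. Put $h_t(p,q)=(1-t)p+tq-p^{1-t}q^t$. For products of at most $n$ Bernoulli laws with parameters $p_j,q_j\in[\rho/M,M\rho]$, a Taylor expansion shows that the Chernoff information is
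$$\max_{t\in[0,1]}\sum_jh_t(p_j,q_j)+O(\rho d).\tag{2}$$
Let $\Delta(i,a)$ be the Chernoff information between the laws of row $i$ of $A$ under $z$ and under $z^{ia}$. As in Dreveton et al. (2025), set
$$\mathrm{Chernoff}(i,z)=\min_{a\ne z_i}\Delta(i,a),\qquad R(z)=\frac1n\sum_ie^{-\mathrm{Chernoff}(i,z)}.$$

**Arbitrary unknown popularities.** Let $d_{ib}=\sum_{j:z_j=b}P_{ij}(z)$ and
$$\phi_a(j)=\frac{\lambda_{ja}}{\sum_{l:z_l=z_j}\lambda_{la}}=\frac{d_{ja}}{\sum_{l:z_l=z_j}d_{la}}.$$
Then $P_{ij}(z)=d_{iz_j}\phi_{z_i}(j)$. The vector $\phi_a$ describes how a vertex of cluster $a$ spreads its edges inside each cluster. We compare $z_i$ with the alternatives that leave every $d_{ib}$ unchanged:
$$I(i,z)=\min_{a\ne z_i}\max_{t\in[0,1]}\sum_jh_t\big(d_{iz_j}\phi_{z_i}(j),\,d_{iz_j}\phi_a(j)\big),\qquad\bar R(z)=\frac1n\sum_ie^{-I(i,z)}.$$
The two rows compared here have the same total. Hence the sum over $j$ equals
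$$\sum_jP_{ij}(z)\Big(1-\big(\phi_a(j)/\phi_{z_i}(j)\big)^t\Big).\tag{3}$$

**Sampled unknown popularities.** Define
$$D(\nu)=\min_{a\ne b}\ \min_{x\in S_a,\,y\in S_b}\ \max_{t\in[0,1]}\int h_t\big(W(x,w),W(y,w)\big)\,\nu(dw).$$
This is the smallest Chernoff–Hellinger divergence (Abbe and Sandon, 2015a) between two types that occur in different clusters.

### 2.3 Main Result: Sharp Error Rate with Known Popularities

**Theorem 1 (Lower bound).** *Fix $\alpha>0$ and $\epsilon\in(0,\alpha/2)$. Suppose that every cluster of $z^*$ has at least $\alpha n$ vertices. For every estimator $\hat z$, even one that depends on $(\rho,\Lambda,B,z^*)$, there is a labeling $z$ with $\mathrm{Ham}(z,z^*)\le\epsilon n$ such that*
$$\mathbb E_z\,\mathrm{loss}(z,\hat z)\ge\frac{c\,\epsilon}{\sqrt d}\,R(z),$$
*where $c$ depends only on $(k,L,\alpha)$.*

**Theorem 2 (Achievability).** *There is a polynomial-time estimator with input $(A,\rho,\Lambda,B)$ such that, for every fixed $\alpha>0$ and all $z\in\mathcal Z_n(\alpha)$,*
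$$\mathbb E_z\,\mathrm{loss}(z,\hat z)\le\frac{C}{\sqrt d}\,R(z),$$
*where $C$ depends only on $(k,L,\alpha)$.*

The lower bound has to involve a neighborhood, since a constant estimator is perfect at one labeling. The next proposition shows that the two bounds match on this neighborhood. It also shows that (1) is automatic when $B$ has full rank and the clusters share a range of popularities.

**Proposition 3.**

*(a) For every $\alpha>0$ there are $\epsilon,\alpha'>0$ such that all labelings within Hamming distance $\epsilon n$ of $\mathcal Z_n(\alpha)$ belong to $\mathcal Z_n(\alpha')$.*

*(b) Let $B$ be fixed, with no two proportional rows. Suppose that all $\lambda_i$ lie in a compact set $\Sigma$, and that the empirical law of $(z_i^*,\lambda_i)$ converges to a law with support $[k]\times\Sigma$. Then $z^*\in\mathcal Z_n(\alpha)$ for some fixed $\alpha>0$.*

Condition (1) implies $\min_i\mathrm{Chernoff}(i,z)\ge cd$, whereas Dreveton et al. assume only that this minimum diverges. However, no condition on single-vertex changes is sufficient, and their achievability theorem also needs a global condition.

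**Example 1.** Let $k=2$, $B_{11}=B_{22}=1$ and $B_{12}=2$. Take four equal groups of vertices with popularity vectors $(2,1),(1,1),(1,1),(1,2)$. The group labelings $(1,1,2,2)$ and $(1,2,1,2)$ give the same matrix $P/\rho$. It equals $4,1,1,4$ inside the groups and $2$ between them. Thus no estimator is consistent at both labelings. Yet changing one label multiplies or divides that vertex's edge probabilities to the second group by $2$. So $\mathrm{Chernoff}(i,z)\ge cd$ for all $i$, at both labelings.

### 2.4 Main Result: Optimal Error Rate with Unknown Popularities

**Theorem 4 (Lower bound).**

*(a) Suppose Assumption 2 holds. For every sequence of estimators $\hat z(A)$, one can change the types of $o(n)$ vertices so that the new model, with labeling $z$, satisfies*
$$\mathbb E\,\mathrm{loss}(z,\hat z)\ge e^{-o(d)}\bar R(z).$$
*Here $\bar R$ is computed in the new model. This model satisfies Assumption 1 with a larger $L$, and Assumption 2 with the same $\nu$.*

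*(b) Suppose that the types are iid with law $\nu$. Every estimator, even one that knows $(k,\rho,\nu)$, satisfies*
$$\mathbb E\,\mathrm{loss}(z^*,\hat z)\ge e^{-(D(\nu)+o(1))d}.$$

**Theorem 5 (Achievability).** *There are two polynomial-time estimators whose only input is $A$, with the following guarantees.*

*(a) Under Assumption 2, the first satisfies*
$$\mathbb E\,\mathrm{loss}(z^*,\hat z)\le e^{o(d)}\bar R(z^*).$$

*(b) If Assumption 2 holds and all types lie in $S$, or if the types are iid with an identifiable law $\nu$, the second satisfies*
$$\mathbb E\,\mathrm{loss}(z^*,\hat z)\le e^{-(D(\nu)-o(1))d}.$$

Neither estimator is told the number of clusters.

**Corollary 6 (Exact recovery).** *Let the types be iid with an identifiable law $\nu$, and fix $\epsilon>0$. If $dD(\nu)\ge(1+\epsilon)\log n$, the second estimator has zero loss with probability tending to one. If $dD(\nu)\le(1-\epsilon)\log n$, every estimator has zero loss with probability tending to zero.*

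Identifiability cannot be dropped, and it is often easy to check.

**Proposition 7.**

*(a) If $\nu$ is identifiable, every compatible cover $(T_1,\dots,T_k)$ of $S$ by subsets of $S$ is a permutation of $(S_1,\dots,S_k)$. Moreover, $D(\nu)>0$.*

*(b) Suppose that $\nu$ is not identifiable, that all types lie in $S$, and that $\nu_n\to\nu$. Then $P$ is also the matrix of a PABM with at most $k$ clusters whose labeling $z'$ satisfies $\mathrm{loss}(z^*,z')\ge c$.*

*(c) If every $S_a$ is connected, and $W$ has rank at least two on $(S_a\cup S_b)^2$ for all $a\ne b$, then $\nu$ is identifiable.*

### 2.5 Recovering Known Error Rates in SBM and DCBM

**Degree-corrected block model.** Let $\lambda_{ia}=\theta_i$, with the pairs $(z_i^*,\theta_i)$ iid. Suppose that $B_{ab}^2\ne B_{aa}B_{bb}$ for $a\ne b$. Then no member of a compatible family contains types from two clusters, so $\nu$ is identifiable. Let $\Theta_a$ be the support of $\theta_i$ in cluster $a$, and let $\pi_l=\mathbb E[\theta_i\mathbf 1\{z_i^*=l\}]$. We obtain
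$$D(\nu)=\min_{a\ne b}\ \min_{\theta\in\Theta_a,\,\theta'\in\Theta_b}\ \max_{t\in[0,1]}\sum_{l=1}^k\pi_l\,h_t(\theta B_{al},\theta'B_{bl}).$$
Suppose further that $B$ has diagonal entries $p$ and off-diagonal entries $q$, that $\pi_l=1/k$, and that all $\Theta_a$ have the same minimum $\theta_{\min}$. Then $D(\nu)=\theta_{\min}(\sqrt p-\sqrt q)^2/k$, in agreement with Gao et al. (2018).

**Stochastic block model.** For $\theta_i=1$, the formula gives the exponent of Yun and Proutière (2016) and the threshold of Abbe and Sandon (2015a).

In both models $\phi_a$ does not depend on $a$, so $I(i,z)=0$. By Theorem 4(a), their exponential rates do not survive arbitrary changes to the types of $o(n)$ vertices. Now suppose instead that $B$ is constant and that each column of $\Lambda$ averages to one on each cluster. This model has no edge-density signal, and (2) gives $I(i,z^*)=\mathrm{Chernoff}(i,z^*)+o(d)$. Under Assumption 2, Theorem 5(a) then attains the exponent of Dreveton et al. without any parameter.

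### 2.6 Optimal Error Rate in Homogeneous PABM

Fix $p,q>0$. In the homogeneous PABM, $P_{ij}$ equals $\rho p\lambda_i^{\rm in}\lambda_j^{\rm in}$ within clusters and $\rho q\lambda_i^{\rm out}\lambda_j^{\rm out}$ across clusters.

**Proposition 8.** *Let the labels be uniform, and let the $\lambda_i^{\rm in}$ and $\lambda_i^{\rm out}$ be copies of $Y$ and $Y'$, with all variables independent. Suppose that the supports $J,J'$ of $Y,Y'$ are compact intervals or points in $(0,\infty)$. Then*
$$D(\nu)=\frac1k\min_{s\in J,\,s'\in J'}\mathbb E\Big(\sqrt{psY}-\sqrt{qs'Y'}\Big)^2,$$
*and $\nu$ is identifiable if and only if $D(\nu)>0$.*

This is the smallest of the per-vertex exponents that Dreveton et al. compute for this model with known popularities.

**Example 2.** Take $p=q$, $Y'=1$, and $Y$ uniform on $[1-\delta,1+\delta]$ with $0<\delta<1$. The minimum is attained at $\sqrt s=\mathbb E\sqrt Y$, so $D(\nu)=p\,\mathrm{Var}(\sqrt Y)/k$. The edge densities within and across clusters are equal. Nevertheless, exact recovery from the graph alone has a sharp threshold at $dp\,\mathrm{Var}(\sqrt Y)=k\log n$, and it is achievable in polynomial time above this threshold.

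Outside the homogeneous model, not knowing the popularities can be costly.

**Example 3.** Let $k=2$, $B_{11}=B_{22}=4$ and $B_{12}=1$, with uniform labels. Independently, let $\lambda_i$ equal $(1,1)$, $(\frac12,2)$ or $(2,\frac12)$ with probabilities $1-2\epsilon$, $\epsilon$ and $\epsilon$. The law $\nu$ is identifiable, and $\min_i\mathrm{Chernoff}(i,z^*)\ge(\frac12-\epsilon-o(1))d$ almost surely. However, $D(\nu)\le32\epsilon$.

## 3 Description of the Algorithms

All three estimators use the leave-one-out scheme of Gao et al. (2017). Let $A^{(0)}=A$, and let $A^{(i)}$ be $A$ with row and column $i$ set to zero. For $0\le i\le n$, a *pilot* is run on $G=A^{(i)}$ and returns a labeling $\tilde z^{(i)}$. For $i\ge1$, a *test* combines this run with row $i$ of $A$ and selects a label $a_i$. The output $\hat z_i$ is the most frequent value of $\tilde z^{(0)}$ on $\{j:\tilde z_j^{(i)}=a_i\}$.

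Ties are broken by a fixed rule. A run returns the label $1$ everywhere if $\hat d<e^9$ or if some quantity below is undefined.

**Algorithm 1: cells.** The input is $G$.

1. Set $\hat d=\frac1n\sum_{ij}G_{ij}$, $\hat\rho=\hat d/n$, $K=\sqrt{\log\hat d}$ and $r=1/\log K$.
2. Let $\hat P$ minimize $\|G-X\|_F^2$, up to an additive error $1$, over the matrices $X_{ij}=\langle f_i,g_j\rangle$ with $\|f_i\|^2,\|g_j\|^2\le\hat\rho\log\hat d$. This is a semidefinite program.
3. Call $i$ and $j$ *alike* if $|\hat P_{il}-\hat P_{jl}|\le r\hat\rho$ for all but at most $n\hat d^{-1/6}$ indices $l$. While some vertex is alike to at least $n/K$ unassigned vertices, make these vertices a new cell. Denote the cells by $V_1,V_2,\dots$, and the remaining vertices by $V_0$.
4. For cells $u,v\ge1$, let $Q_{uv}$ be the average of $G$ on $V_u\times V_v$.

**Algorithm 2: known popularities.** Let $\ell_j(a;z,G)$ be the log-likelihood of $(G_{jl})_{l\ne j}$ under $z^{ja}$.

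1. Split each cell into pieces by rounding $\lambda_j$ to a grid of mesh $r$. Among the labelings $z$ that are constant on each piece and equal to $1$ on $V_0$, minimize $\|P(z)-\hat P\|_1$.
2. Repeat $\lceil\log_2n\rceil$ times the simultaneous update $z_j\leftarrow\arg\max_a\ell_j(a;z,G)$. The result is the pilot labeling.
3. The test is $a_i=\arg\max_a\ell_i(a;\tilde z^{(i)},A)$.

**Algorithm 3: unknown popularities.**

1. Give each cell $u$ a label $\chi(u)\in\{1,2,\dots\}$, using as few labels as possible, such that
$$|Q_{uv}Q_{u'v'}-Q_{uv'}Q_{u'v}|\le\sqrt r\,\hat\rho^2\quad\text{whenever }\chi(u)=\chi(u')\text{ and }\chi(v)=\chi(v').\tag{4}$$
The pilot labeling is $\chi(u)$ on $V_u$, and $1$ on $V_0$.
2. Let $N_{iv}=\sum_{j\in V_v}A_{ij}$. The test for Theorem 5(a) is $a_i=\arg\max_a\sum_vN_{iv}\log\hat\phi_a(v)$, where
$$\hat d_{va}=\sum_{u:\chi(u)=a}|V_u|Q_{uv},\qquad\hat\phi_a(v)=\frac{\hat d_{va}}{\sum_{v':\chi(v')=\chi(v)}|V_{v'}|\,\hat d_{v'a}}.$$
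3. The test for Theorem 5(b) is $a_i=\chi(u)$, where the cell $u$ maximizes $\sum_v\big(N_{iv}\log Q_{uv}-|V_v|Q_{uv}\big)$.

There are at most $K\le\sqrt{\log n}$ cells and $O(Kr^{-k})=o(\log n)$ pieces. Both exhaustive searches therefore have $n^{o(1)}$ candidates, and the total running time is polynomial.

## 4 Related Work

**Optimal clustering error rate.** Optimal exponents are known for the SBM (Zhang and Zhou, 2016; Yun and Proutière, 2016; Liu et al., 2026) and for the assortative DCBM (Gao et al., 2018). For the SBM, Zhou and Li (2019) found the prefactor $d^{-1/2}$, and Zhou (2026) attains it by a spectral likelihood method. Theorems 1 and 2 bring this precision to PABM.

When $\nu$ has finite support, the graph is an SBM whose blocks are grouped into clusters. The threshold in Corollary 6 is then that of Abbe and Sandon (2015a,b) for recovering a partition of the blocks. Esmaeili and Nosratinia (2023) compare known and unknown auxiliary vertex variables in such finite models. In our setting, the support may be any compact set, and both the support and its grouping must be learned. For the Poisson DCBM, Arts (2026) gives a sufficient condition for exact recovery by profile likelihood. Section 2.5 gives both directions for the Bernoulli DCBM with sampled degree parameters.

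**Clustering algorithms for PABM.** Sengupta and Chen (2018), Noroozi et al. (2021) and Koo et al. (2023) prove consistency results. Yuan et al. (2025) give an efficient strongly consistent method when $P$ has rank $k^2$. This excludes the homogeneous PABM with $k\ge3$, whose rank is at most $2k$. To our knowledge, none of these works determines an optimal exponent.

Our algorithms borrow several ideas. The rank-one block structure behind (4) was exploited by Noroozi et al. The test for Theorem 5(a) is a one-vertex form of the profile likelihood of Sengupta and Chen. The estimate $\hat P$ combines max-norm least squares (Cai and Zhou, 2016) with the Grothendieck argument of Guédon and Vershynin (2016). Exhaustive search over a coarse partition follows Frieze and Kannan (1999), and repeated likelihood updates follow Yun and Proutière (2016).

## 5 Conclusion

The optimal error in PABM depends on what is known about the popularities. We determined it up to a constant when they are known, and up to a factor $e^{o(d)}$ when they are not. Our analysis needs a fixed $k$ and popularities bounded away from zero and infinity. The tuning sequences converge very slowly, and we make no claim about practical performance. Finding the prefactor with unknown popularities remains open.

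## A Overview of the Proofs

The lower bounds reduce to one-vertex tests. For the upper bounds, we approximate the graph by an SBM with a slowly growing number of cells, with a guarantee that holds for *every* pair of cells. This uniformity is what Theorem 5(b) needs, since a single spurious or mislabeled cell could lower the exponent.

All rates in this paper are at least $e^{-Cd}$. Events of probability $e^{-\omega(d)}$ are therefore negligible. Because $\rho\to0$, this includes events of probability $e^{-cn}$.

We use four standard facts.

- **Berry–Esseen.** Consider a sum of independent centered variables bounded by $b$, with total variance $\sigma^2$. Its distribution function is uniformly within $b/\sigma$ of that of $N(0,\sigma^2)$.
- **Grothendieck.** If $\|f_i\|,\|g_j\|\le1$, then $|\sum_{ij}X_{ij}\langle f_i,g_j\rangle|\le2\|X\|_{\infty\to1}$.
- **Finner (1992).** If events $\mathcal E_j$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb P(\bigcap_j\mathcal E_j)\le\prod_j\mathbb P(\mathcal E_j)^{1/2}$.
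- **Uniform convergence.** The functions $w\mapsto h_t(W(x,w),W(y,w))$ are bounded and equicontinuous. If $\nu_n\to\nu$, their integrals converge uniformly in $(t,x,y)$.

## B Proofs of the Lower Bounds

### B.1 The Genie-Aided Problem

Let $\mathrm{Aff}(\mathbb P,\mathbb Q)=\sum_\omega\min(\mathbb P(\omega),\mathbb Q(\omega))$. The two error probabilities of any test between $\mathbb P$ and $\mathbb Q$ sum to at least this quantity. The next lemma is a variant of Theorem 2.1 of Zhou and Li (2019).

**Lemma 9.** *Let $\mathbb P,\mathbb Q$ be products of at most $n$ Bernoulli laws with parameters in $[\rho/M,M\rho]$, and let $\Delta$ be their Chernoff information. Then $\mathrm{Aff}(\mathbb P,\mathbb Q)\ge cd^{-1/2}e^{-\Delta}$. If $\Delta\ge c_0d$ for a constant $c_0>0$, then also $\mathrm{Aff}(\mathbb P,\mathbb Q)\le Cd^{-1/2}e^{-\Delta}$.*

*Proof.* We may assume $\mathbb P\ne\mathbb Q$. Let $Y=\log(\mathbb Q/\mathbb P)$, $\psi(s)=-\log\sum\mathbb P^{1-s}\mathbb Q^s$ and $\mathbb T_s=e^{\psi(s)}\mathbb P^{1-s}\mathbb Q^s$. Each $\mathbb T_s$ is a Bernoulli product with parameters in $[\rho/M,M\rho]$. Under it, $Y$ is a sum of independent bounded variables with mean $-\psi'(s)=O(d)$ and variance $-\psi''(s)=O(d)$. The variances for different $s\in[0,1]$ are within a constant factor of each other.

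The function $\psi$ is strictly concave and vanishes at $0$ and $1$, so its maximizer $t$ is interior. Under $\mathbb T_t$, the variable $Y$ is thus centered, with variance $\sigma^2\le Cd$, and
$$\mathrm{Aff}(\mathbb P,\mathbb Q)=e^{-\Delta}\,\mathbb E_{\mathbb T_t}\min\big(e^{-tY},e^{(1-t)Y}\big).$$
The expectation is at least $e^{-b}\,\mathbb T_t(|Y|\le b)$. If $\sigma\le b/2$, this probability is at least $3/4$ by Chebyshev's inequality. Otherwise it is at least $(cb-C)/\sigma$ by Berry–Esseen, with $c,C$ independent of $b$. A large constant $b$ gives the lower bound.

Now let $\Delta\ge c_0d$. Since $|\psi'|\le Cd$, both $t$ and $1-t$ are at least $c$. Taylor's formula at $t$ gives $\Delta=\psi(t)-\psi(0)\le C\sigma^2$, so $\sigma\ge c\sqrt d$. By Berry–Esseen, $Y$ falls in any unit interval with probability at most $C/\sigma$. The expectation is therefore at most $\mathbb E_{\mathbb T_t}e^{-c|Y|}\le C/\sqrt d$. ∎

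Given an estimator $\hat z$, let $\tau_i$ minimize the number of $j\ne i$ with $\tau_i(\hat z_j)\ne z_j$, and put $\check z_i=\tau_i(\hat z_i)$. This guess uses the other labels, but not $z_i$.

**Lemma 10.** *If all clusters of $z$ have at least $\alpha n$ vertices, then $\mathrm{loss}(z,\hat z)\ge\frac{\alpha}{4n}\sum_i\mathbf 1\{\check z_i\ne z_i\}$.*

*Proof.* This is trivial if the loss is at least $\alpha/4$. Otherwise, let $\tau$ attain the loss. A permutation that differs from $\tau$ on $\tau^{-1}([k])$ has more than $3\alpha n/4-1>\alpha n/4$ mismatches outside $i$. So every $\tau_i$ agrees with $\tau$ on $\tau^{-1}([k])$. Hence $\check z_i=z_i$ whenever $\tau(\hat z_i)=z_i$. ∎

### B.2 Proof of Theorem 1

Draw the labels independently. With probability $1-\epsilon/2$ let $z_i=z_i^*$, and otherwise let $z_i$ be uniform on $[k]$. By Hoeffding's inequality, the event $\mathcal N=\{\mathrm{Ham}(z,z^*)\le\epsilon n\}$ fails with probability at most $e^{-\epsilon^2n/2}$. On $\mathcal N$, all clusters have at least $\alpha n/2$ vertices.

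Condition on the labels other than $z_i$ and on $A^{(i)}$. Each value of $z_i$ still has probability at least $\epsilon/(2k)$. Apply Lemma 9 to the two values whose row laws have the smallest Chernoff information. This information is at most $\mathrm{Chernoff}(i,z)$, whatever $z_i$ is. Thus
$$\mathbb P(\check z_i\ne z_i)\ge c\epsilon d^{-1/2}\,\mathbb E\,e^{-\mathrm{Chernoff}(i,z)}.$$
By Lemma 10,
$$\mathbb E[\mathrm{loss}(z,\hat z)\mathbf 1_{\mathcal N}]\ge\frac\alpha8\Big(c\epsilon d^{-1/2}\,\mathbb ER(z)-e^{-\epsilon^2n/2}\Big)\ge c'\epsilon d^{-1/2}\,\mathbb E[R(z)\mathbf 1_{\mathcal N}].$$
So some $z$ in $\mathcal N$ satisfies the claimed inequality. ∎

### B.3 Proof of Theorem 4

**(a)** Let $s_{ba}=\frac1n\sum_{j:z_j^*=b}\mu_{ja}$, which is of constant order. Define
$$\lambda'_{ib}=\mu_{ib}\,s_{bz_i^*},\qquad B'_{ab}=\frac1{s_{ab}s_{ba}}.$$
The PABM with parameters $(\rho,\Lambda',B')$ and labeling $z$ is generated by the types $\big(z_i,(\lambda'_{ib}/s_{bz_i})_b\big)$. Such a type equals $x_i$ whenever $z_i=z_i^*$.

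Apply Theorem 1 to these parameters, letting $\epsilon\to0$ slowly enough and with $\epsilon\ge1/d$. We obtain a labeling $z$ with $\mathrm{Ham}(z,z^*)=o(n)$ at which the risk is at least $e^{-o(d)}R(z)$.

Since $\sum_{l:z_l^*=b}\lambda'_{la}=n/B'_{ab}$, the new model has $\phi_a(j)=(1+o(1))\lambda'_{ja}B'_{az_j}/n$. Therefore, uniformly in $a$ and $j\ne i$,
$$P_{ij}(z^{ia})=(1+o(1))P_{ij}(z)\frac{\phi_a(j)}{\phi_{z_i}(j)}=(1+o(1))\,d_{iz_j}\phi_a(j).$$
By (2), $\mathrm{Chernoff}(i,z)=I(i,z)+o(d)$ uniformly in $i$, which proves (a).

**(b)** Write $D=D(\nu)$ and fix $\eta>0$. Choose $x\in S_a$ and $y\in S_b$ that attain $D$. Take neighborhoods $O\subset S_a$ and $O'\subset S_b$ of them such that the divergence of every pair in $O\times O'$ is at most $D+\eta/2$. Both neighborhoods have positive mass.

Let $J$ be a fixed set of $n-o(n)$ vertices, and let $i\notin J$. Condition on the types in $J$. Write $\mathbb P_{x'}$ for the law of $(A_{ij})_{j\in J}$ when $x_i=x'$. By (2) and uniform convergence, with probability tending to one, the Chernoff information between $\mathbb P_{x'}$ and $\mathbb P_{y'}$ is at most $(D+\eta)d$ on all of $O\times O'$. On this event, by Lemma 9, any guess $g$ of $z_i^*$ from these edges errs with probability at least
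$$\int_O\int_{O'}\big(\mathbb P_{x'}(g\ne a)+\mathbb P_{y'}(g=a)\big)\,\nu(dy')\,\nu(dx')\ge e^{-(D+2\eta)d}.\tag{5}$$
Take $J=[n]\setminus\{i\}$ and $g=\check z_i$, conditioning also on $A^{(i)}$. All clusters have linear size outside an event of probability $e^{-cn}$. Lemma 10 then gives a risk of at least $ce^{-(D+2\eta)d}$. Since $\eta$ is arbitrary, (b) follows. ∎

### B.4 Proof of Corollary 6

The first claim follows from Theorem 5(b), since $\mathbb P(\mathrm{loss}>0)\le n\,\mathbb E\,\mathrm{loss}$.

For the second claim, $D>0$ implies $d=O(\log n)$. Let $n'=\lfloor n/d^2\rfloor$. Generate the edges inside $[n']$ in two steps. First draw an Erdős–Rényi graph $H$ with edge probability $M\rho$, independently of the types. Then keep each edge $ij$ of $H$ with probability $W(x_i,x_j)/M$. Let $U$ be the set of isolated vertices of $H$. A vertex of $[n']$ lies outside $U$ with probability at most $M/d$, so $|U|\ge n'/2$ with probability tending to one.

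Reveal $H$, the types outside $U$, and the edges that do not touch $U$. The pairs $\big(x_i,(A_{ij})_{j>n'}\big)$, $i\in U$, are then independent. Apply (5) with $J=\{n'+1,\dots,n\}$ and a small $\eta$. Outside an event of vanishing probability, the chance of guessing all the labels in $U$ is at most
$$\big(1-e^{-(D+2\eta)d}\big)^{n'/2}\le\exp\big(-n^{\epsilon/2}\big).$$
With probability tending to one, every cluster meets $J$. In that case an estimator with zero loss, aligned with the revealed labels, guesses all the labels in $U$. ∎

## C Proofs of Achievability

### C.1 Approximation by Cells

Call a symmetric binary matrix $G$ *good* if $\|G-P\|_{\infty\to1}\le C_0n\sqrt d$, where $C_0$ is a large constant.

For sign vectors $s,s'$, the variable $s^\top(A-\mathbb EA)s'$ is a sum of independent terms bounded by $2$, with total variance at most $2Mnd$. Bernstein's inequality and a union bound over $4^n$ pairs give $\|A-\mathbb EA\|_{\infty\to1}\le Cn\sqrt d$ with probability at least $1-e^{-n}$. Zeroing a row and a column does not increase this norm. The diagonal, one row and one column of $P$ have total mass at most $3Md$. Hence
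$$\mathbb P\big(A^{(0)},\dots,A^{(n)}\text{ are all good}\big)\ge1-e^{-n}.\tag{6}$$

**Lemma 11.** *Uniformly over good $G$, Algorithm 1 gives $\|\hat P-P\|_1=o(nd)$ and $|V_0|=o(n)$. Moreover, there is a set of* regular *vertices, containing all but at most $nd^{-1/8}$ vertices, such that*
$$|Q_{uv}-P_{ij}|\le Cr\rho\quad\text{for all cells }u,v\text{ and all regular }i\in V_u,\ j\in V_v.\tag{7}$$
*In particular, every cell contains a regular vertex, and every $Q_{uv}$ is of order $\rho$.*

*Proof.* Goodness gives $d/(2M)\le\hat d\le2Md$. Thus $K\sim\sqrt{\log d}$ and $r\sim2/\log\log d$.

*Estimation of $P$.* With $e_a$ the standard basis of $\mathbb R^k$, we have $P_{ij}=\rho\langle e_{z_i^*}\otimes\mu_i,\ \mu_j\otimes e_{z_j^*}\rangle$. So $P$ is feasible in step 2. Near-optimality of $\hat P$ and Grothendieck's inequality give
$$\|\hat P-P\|_F^2\le2\langle G-P,\hat P-P\rangle+1\le8\hat\rho\log\hat d\cdot C_0n\sqrt d+1\le Cd^{3/2}\log d.$$
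Therefore $\|\hat P-P\|_1\le n\|\hat P-P\|_F=o(nd)$.

Call an entry *wrong* if $|\hat P_{il}-P_{il}|>r\hat\rho/4$. By the last display, at most $n^2d^{-2/5}$ entries are wrong. Call a vertex *accurate* if its row has at most $nd^{-1/5}$ wrong entries. All but at most $nd^{-1/5}$ vertices are accurate.

*Coverage.* Partition $\mathcal X$ into $O(r^{-k})$ boxes such that $\sup_y|W(x,y)-W(x',y)|\le r/(4M)$ whenever $x,x'$ share a box. Two accurate vertices with types in the same box are alike. When step 3 stops, each box therefore holds fewer than $n/K$ accurate unassigned vertices. So
$$|V_0|\le Cr^{-k}n/K+nd^{-1/5}=o(n).$$

*Accuracy of the cells.* Call a vertex *regular* if it is accurate and its box holds at least $nd^{-1/7}$ vertices. At most $nd^{-1/5}+Cr^{-k}nd^{-1/7}\le nd^{-1/8}$ vertices are not regular.

Let $i,i'$ be regular vertices of the same cell. Both are alike to one vertex, so $|P_{il}-P_{i'l}|\le3r\hat\rho$ for all but at most $2n\hat d^{-1/6}+2nd^{-1/5}$ indices $l$. This number is smaller than $nd^{-1/7}$. The box of any regular $j$ thus contains a non-exceptional $l$, which gives $|P_{ij}-P_{i'j}|\le Cr\rho$. By symmetry, $P$ varies by at most $Cr\rho$ over the regular pairs of $V_u\times V_v$.

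The other pairs form a fraction at most $2Kd^{-1/8}=o(r)$ of $V_u\times V_v$. By goodness, the averages of $G$ and $P$ on $V_u\times V_v$ differ by at most $C_0K^2\rho/\sqrt d=o(r\rho)$. This proves (7). ∎

**Reduction to one vertex.** Suppose that the pilot has loss $o(1)$ uniformly over a deterministic set $\mathcal G$ of inputs. Since the clusters have linear size, each run on $\mathcal G$ has a unique best matching of its labels with the true ones. Call $a_i$ *correct* if it is matched with $z_i^*$. If all $A^{(i)}$ lie in $\mathcal G$, the final majority vote translates every $a_i$ into the label of $\tilde z^{(0)}$ matched with the same cluster. Hence
$$\mathbb E\,\mathrm{loss}(z^*,\hat z)\le\mathbb P\big(\exists i:A^{(i)}\notin\mathcal G\big)+\frac1n\sum_{i=1}^n\sup_{G\in\mathcal G}\mathbb P\big(a_i\text{ is incorrect}\mid A^{(i)}=G\big).\tag{8}$$
Row $i$ of $A$ is independent of $A^{(i)}$, so the conditioning does not change its law.

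### C.2 Proof of Theorem 2

Denote the true labeling by $z^*\in\mathcal Z_n(\alpha)$, and set $m=\lceil1/\rho\rceil$. Then $m\to\infty$, $m=o(n)$ and $n/m\le d$.

Let $(p_l)$ and $(q_l)$ be the edge probabilities of a vertex $j$ under its true label and under another label $a$. Applying (1) to this single change gives $\sum_{l\ne j}|p_l-q_l|\ge\alpha d/3$. Taking $t=1/2$ and using Cauchy–Schwarz, we get a constant $c_1>0$ with
$$\Delta(j,a)\ge\frac12\sum_{l\ne j}(\sqrt{p_l}-\sqrt{q_l})^2\ge4c_1d.$$

**(i) Initialization.** Let $G$ be good. In each piece that contains a regular vertex, choose one and give its true label to the whole piece. Label the other pieces arbitrarily. Let $z$ be the resulting candidate. For regular $i,j\notin V_0$ with representatives $i',j'$, the rounding and (7) give
$$P_{ij}(z)=P_{i'j'}+O(r\rho)=P_{ij}+O(r\rho).$$
So $\|P(z)-P\|_1=o(nd)$. By Lemma 11, the same holds for the minimizer in step 1. By (1), this minimizer has $o(n)$ errors up to a symmetry. Likelihoods are invariant under symmetries, and the argument below allows any tie-breaking. We may therefore assume that the symmetry is the identity.

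**(ii) Two properties of the graph.** Define the *margin* of $j$ in $G$ as $\ell_j(z_j^*;z^*,G)-\max_{a\ne z_j^*}\ell_j(a;z^*,G)$. Let $\kappa>0$ be a constant chosen in (iii), and let $\delta=\min\{1/2,(\kappa/(eM))^2\}$. Let $\mathcal G$ be the set of good matrices such that:

- at most $m$ vertices have margin below $c_1d$;
- every set of $s\in[m,\delta n]$ vertices spans at most $\kappa ds$ edges.

By Chernoff's bound, a given margin in $A$ is below $2c_1d$ with probability at most $ke^{-2c_1d}$. Each edge enters only two margins. By Finner's inequality, at least $m$ margins are this small with probability at most
$$\binom nm\big(ke^{-2c_1d}\big)^{m/2}\le\big(ed\sqrt k\,e^{-c_1d}\big)^m=e^{-\omega(d)}.$$
Passing from $A$ to $A^{(i)}$ changes the margin of each $j\ne i$ by $O(1)$. Outside the above event, the first property thus holds for every $A^{(i)}$.

A given set of $s\le\delta n$ vertices spans more than $\kappa ds$ edges of $A$ with probability at most $(eMs/(\kappa n))^{\kappa ds}\le(s/n)^{\kappa ds/2}$. So the second property fails with probability at most
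$$\sum_{m\le s\le\delta n}(en/s)^s(s/n)^{\kappa ds/2}\le\sum_{s\ge m}e^{-cds}=e^{-\omega(d)}.$$
This property passes to subgraphs. Together with (6), all $A^{(i)}$ lie in $\mathcal G$ with probability $1-e^{-\omega(d)}$.

**(iii) Contraction.** Let $G\in\mathcal G$. Suppose that the current labeling has an error set $E$ of size $o(n)$, and put $s=\max(|E|,4m)$. Write $e(j,E)$ for the number of edges from $j$ to $E$. The errors change each $\ell_j(a;\cdot,G)$ by at most $C(e(j,E)+\rho|E|)$, and $\rho|E|=o(d)$. A vertex with margin at least $c_1d$ can therefore be mislabeled by the update only if $e(j,E)\ge c_2d$. Here $c_2>0$ depends only on $c_1$ and $M$. Choose $\kappa=c_2/20$.

Suppose that there were $\lceil s/4\rceil$ such vertices. Together with $E$, they would lie in a set of $2s$ vertices spanning at least $c_2ds/8>2\kappa ds$ edges. This is impossible. So the update leaves at most $m+s/4\le s/2$ errors, and after step 2 at most $2m$ errors remain.

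**(iv) The test.** Condition on $A^{(i)}=G\in\mathcal G$, and let $E$ be the error set of $\tilde z^{(i)}$. For $a\ne z_i^*$, write
$$\ell_i(a;\tilde z^{(i)},A)-\ell_i(z_i^*;\tilde z^{(i)},A)=Y+Z,$$
where $Z$ collects the columns in $E$. Then $Y=\log(\mathbb Q/\mathbb P)$ is the exact log-likelihood ratio on the other columns, and it is independent of $Z$.

Since $\rho|E|=O(1)$, we have $\mathbb Ee^Z\le C$. Each column contributes $O(\rho)$ to the Chernoff information, so that of $(\mathbb P,\mathbb Q)$ is at least $\Delta(i,a)-C$. For any real $s$,
$$\mathbb P(Y\ge-s)\le\sum_\omega\min\big(\mathbb P(\omega),e^s\mathbb Q(\omega)\big)\le(1+e^s)\,\mathrm{Aff}(\mathbb P,\mathbb Q).$$
Take $s=Z$, average over $Z$, and apply Lemma 9. This gives $\mathbb P(Y+Z\ge0)\le Cd^{-1/2}e^{-\Delta(i,a)}$. Summing over $a$ and using (8) proves the theorem. ∎

### C.3 Proof of Theorem 5

**Lemma 12.** *Suppose Assumption 2 holds. Uniformly over good $G$, the map $\chi$ uses exactly $k$ labels and the pilot has loss $o(1)$. If all types lie in $S$, then, after renaming the labels, $\chi(u)=z_i^*$ for every cell $u$ and every regular $i\in V_u$.*

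*Proof.* Pick a regular vertex in each cell and give the cell its true label. The corresponding minors of $P$ vanish. By (7), those of $Q$ are $O(r\rho^2)$, so this assignment satisfies (4). Thus $\chi$ uses at most $k$ labels.

Take any sequence of good inputs. It suffices to show that every subsequence has a further subsequence along which the claims hold. Let $T_a^n$ be the set of types of the regular vertices in cells labeled $a$. Since $\mathcal X$ is compact, we may assume that each $T_a^n$ is either always empty or converges in Hausdorff distance. Call the limit $T_a$, with $T_a=\emptyset$ in the first case.

By (4) and (7), all $2\times2$ minors of $W$ on $T_a^n\times T_b^n$ are $O(\sqrt r)$. So $(T_a)$ is compatible. Every open set that meets $S$ contains the types of $\Omega(n)$ vertices. All but $o(n)$ vertices are regular and lie in a cell, so the $T_a$ cover $S$. By Proposition 7(a), after renaming, $T_a\cap S=S_a$ for every $a$. In particular, all $k$ labels are used.

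For $a\ne b$, the compact sets $T_a$ and $S_b$ are disjoint. Hence there is $\eta\in(0,1)$ such that, for large $n$, no point of $T_a^n$ is within Euclidean distance $\eta$ of $S_b$. A type within distance $\eta$ of $S_b$ has label $b$. So a regular vertex in a cell is correctly labeled whenever its type is within distance $\eta$ of $S$. By weak convergence, all but $o(n)$ types are that close to $S$. If all types lie in $S$, there is no exception. ∎

We apply (8) with $\mathcal G$ the set of good matrices. By (6), its first term is negligible. Condition on a good $A^{(i)}$ and rename the labels as in Lemma 12. For fixed reals $w_j$, $s$ and $t\ge0$, Chernoff's bound gives
$$\mathbb P\Big(\sum_jA_{ij}w_j\ge s\Big)\le\exp\Big(\sum_{j\ne i}P_{ij}(e^{tw_j}-1)-ts\Big).\tag{9}$$
Below, the $w_j$ are bounded and $w_j=0$ on $V_0$. Any $o(n)$ columns therefore contribute only $o(d)$ to the exponent. All estimates are uniform in $i$ and in the good input.

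**(a)** For regular $j\in V_v$, Lemmas 11 and 12 give $\hat d_{va}=d_{ja}+o(d)$, and $d_{ja}$ is of order $d$. It follows that every $\hat\phi_a(v)$ is of order $1/n$. It also follows that $\hat\phi_a(v)=(1+o(1))\phi_a(j)$ for every correctly labeled regular $j\in V_v$.

Fix $a\ne z_i^*$. Use (9) with $s=0$ and $w_j=\log(\hat\phi_a(v)/\hat\phi_{z_i^*}(v))$ for $j\in V_v$. The exponent is the negative of (3), up to $o(d)$. Optimizing over $t$ and summing over $a$ bounds the error probability by $e^{-I(i,z^*)+o(d)}$. With (8), this proves (a).

**(b)** Suppose first that the types are deterministic and lie in $S$. For each $\eta>0$, compactness and weak convergence give a constant $c(\eta)>0$ such that every ball of radius $\eta$ centered in $S$ contains the types of at least $c(\eta)n$ vertices. By Lemma 11, some cell $u$ therefore contains a regular vertex whose type is within $o(1)$ of $x_i$. By Lemma 12, $\chi(u)=z_i^*$.

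An error requires a cell $u'$ with $\chi(u')\ne z_i^*$ whose score is at least that of $u$. Let $y$ be the type of a regular vertex of $V_{u'}$. By Lemma 12, $y\in S_{\chi(u')}$. For regular $j\in V_v$, (7) gives
$$Q_{uv}=\rho\big(W(x_i,x_j)+o(1)\big),\qquad Q_{u'v}=\rho\big(W(y,x_j)+o(1)\big).$$
Use (9) with $w_j=\log(Q_{u'v}/Q_{uv})$ for $j\in V_v$, and with $s=\sum_v|V_v|(Q_{u'v}-Q_{uv})$. Since $p((q/p)^t-1)-t(q-p)=-h_t(p,q)$, the exponent is
$$-d\int h_t\big(W(x_i,w),W(y,w)\big)\,\nu_n(dw)+o(d).$$
By uniform convergence, the best $t$ makes this at most $-dD(\nu)+o(d)$. There are at most $K=e^{o(d)}$ choices of $u'$. With (8), this proves the deterministic statement.

The argument applies along any subsequence of arrays in $S$ with $\nu_n\to\nu$. Hence, for each $\eta>0$, there is a weak neighborhood $\mathcal U$ of $\nu$ such that the risk is at most $e^{-(D(\nu)-\eta)d}$ for all large $n$ and all arrays in $S$ with $\nu_n\in\mathcal U$. For iid types, Hoeffding's inequality gives $\mathbb P(\nu_n\notin\mathcal U)\le Ce^{-cn}$. This completes the proof. ∎

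## D Proofs of Propositions 3, 7 and 8 and of Example 3

### D.1 Proof of Proposition 3

We first treat nearby labelings. Suppose that
$$\frac1n\sum_j\big|\lambda_{ja}B_{az_j^*}-\lambda_{jb}B_{bz_j^*}\big|\ge c_3\qquad\text{for all }a\ne b,\tag{10}$$
and put $\delta=c_3/(8L^2)$. Let $z,z'$ be within Hamming distance $2\delta n$ of $z^*$. In each row $i$ with $z_i\ne z_i'$, keep the columns where $z$, $z'$ and $z^*$ agree. They contribute at least $(c_3-4\delta L^2)d/L$. So
$$\|P(z)-P(z')\|_1\ge\frac{c_3d}{2L}\,\mathrm{Ham}(z,z').\tag{11}$$

**(a)** Let $z^*\in\mathcal Z_n(\alpha)$. Applying (1) to the move of one vertex from $a$ to $b$ gives (10). Let $\mathrm{Ham}(z,z^*)\le\epsilon n$ with $\epsilon\le\min(\delta,\alpha/2)$, and let $z'$ be arbitrary. After applying a symmetry, we may assume $h:=\mathrm{dist}(z',z)=\mathrm{Ham}(z',z)$. If $h\le\delta n$, use (11). Otherwise, for small enough $\epsilon$, the triangle inequality gives
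$$\|P(z')-P(z)\|_1\ge\alpha d(h-\epsilon n)-2M\epsilon nd\ge\alpha dh/2.$$

**(b)** The clusters have linear size. The left side of (10) converges to the integral of a nonnegative continuous function. Since rows $a$ and $b$ of $B$ are not proportional, this function is not identically zero on the support. So (10) holds.

Suppose that the claim fails. By (11), along a subsequence there are labelings $z$ with $\mathrm{dist}(z,z^*)>\delta n$ and $\|P(z)-P\|_1=o(nd)$. Let $\Gamma$ be the support of a limit of the empirical laws of $(z_i^*,z_i,\lambda_i)$. Then
$$\lambda_b\lambda'_aB_{ab}=\lambda_{b'}\lambda'_{a'}B_{a'b'}\qquad\text{for all }(a,a',\lambda),\,(b,b',\lambda')\in\Gamma.\tag{12}$$
For every $\lambda\in\Sigma$ there is a map $\tau$ with $(a,\tau(a),\lambda)\in\Gamma$ for all $a$. Let $\tau,\tau'$ be any two such maps, possibly for different points of $\Sigma$. By (12), $\log B_{\tau(a)\tau'(b)}-\log B_{ab}$ has the form $f(a)+g(b)$. As no two rows of $B$ are proportional, all these maps are injective.

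Let $\beta$ be the matrix $(\log B_{ab})$, centered so that its rows and columns sum to zero. Its rows are distinct, and $\beta_{\tau(a)\tau'(b)}=\beta_{ab}=\beta_{\tau'(a)\tau'(b)}$. Hence $\tau=\tau'$. There is thus a single permutation $\tau$ with $a'=\tau(a)$ on all of $\Gamma$. It satisfies $\mathrm{Ham}(z,\tau\circ z^*)=o(n)$, and (12) shows that it is a symmetry. This contradicts $\mathrm{dist}(z,z^*)>\delta n$. ∎

### D.2 Proof of Proposition 7

**(a)** Consider any map $\sigma:S\to[k]$ with $x\in T_{\sigma(x)}$ for all $x$. Its nonempty fibers form a compatible partition. So $\sigma$ is constant on each $S_a$ and takes $k$ distinct values. Changing $\sigma$ at a single point would destroy this property. Hence the $T_a$ are disjoint, and they are the $S_a$ in some order.

If $D(\nu)=0$, there are $x\in S_a$ and $y\in S_b$, with $a\ne b$, such that $W(x,\cdot)=W(y,\cdot)$ on $S$. Adding $y$ to $S_a$ then gives a compatible cover with an overlap, which is impossible.

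**(b)** Take a compatible partition other than $\{S_a\}$, with at most $k$ members, and replace its members by their closures. Compatibility is preserved.

Suppose that two members $T,T'$ share a point $y$. On any member $T''$, all rows of $W$ indexed by $T\cup T'$ are multiples of the positive row $W(y,\cdot)$. So $W$ has rank one on $(T\cup T')\times T''$. The same argument for columns gives rank one on $(T\cup T')^2$. We may therefore merge $T$ and $T'$. Repeating this yields a compatible partition $\{T_l\}$ into closed sets. It is either the partition we started with or has fewer than $k$ members, so it differs from $\{S_a\}$.

Every nonempty $S_a\cap T_l$ is open in $S$, so it contains the types of $\Omega(n)$ vertices. The labeling defined by $x_i\in T_{z_i'}$ thus has $\mathrm{loss}(z^*,z')\ge c$. Pick $y_l\in T_l$, and set $\lambda'_{il}=W(x_i,y_l)$ and $B'_{ll'}=1/W(y_l,y_{l'})$. The rank-one property gives $P_{ij}=\rho\lambda'_{iz'_j}\lambda'_{jz'_i}B'_{z'_iz'_j}$.

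**(c)** If $\nu$ is not identifiable, take the closed partition constructed in (b). Each connected set $S_a$ lies in a single member. Since the two partitions differ, some member contains $S_a\cup S_b$ with $a\ne b$. Then $W$ has rank one on $(S_a\cup S_b)^2$, contrary to the hypothesis. ∎

### D.3 Proof of Proposition 8

Let $g(s,s')=\mathbb E(\sqrt{psY}-\sqrt{qs'Y'})^2$. Consider types in clusters $a\ne b$ with popularities $(s,s')$ and $(\tilde s,\tilde s')$. Taking $t=1/2$ and keeping only clusters $a$ and $b$ in the integral, their divergence is at least
$$\frac{g(s,\tilde s')+g(\tilde s,s')}{2k}\ge\frac{\min g}{k}.$$
If $(\tilde s,\tilde s')=(s,s')$, the other clusters contribute nothing. The integral is then concave in $t$ and symmetric about $1/2$, so the divergence equals $g(s,s')/k$. This proves the formula.

Each $S_a$ is connected. If $W$ has rank one on some $(S_a\cup S_b)^2$, then $\sqrt p\,s=\sqrt q\,s'$ for all $(s,s')\in J\times J'$, and so $D(\nu)=0$. The last claim now follows from Proposition 7(a) and (c). ∎

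### D.4 Verification of Example 3

Types with popularity vectors $\lambda$ in cluster $1$ and $\lambda'$ in cluster $2$ can share a member of a compatible family only if $\lambda'_1/\lambda'_2=4\lambda_1/\lambda_2$. A member that meets both clusters therefore has exactly two points. The other four points of $S$ meet both clusters, so they cannot form a single member. Hence $\nu$ is identifiable.

In (2), take $t=1/2$ and keep the columns with popularity $(1,1)$. This gives
$$\frac{\mathrm{Chernoff}(i,z^*)}d\ge\frac{(1-2\epsilon)(\lambda_{i1}+\lambda_{i2})}4-o(1)\ge\frac12-\epsilon-o(1).$$
Finally, take the type with popularity $(\frac12,2)$ in cluster $1$ and the type with popularity $(2,\frac12)$ in cluster $2$. Both have $W=2$ against every type with popularity $(1,1)$. The remaining types have mass $2\epsilon$, and the integrand is at most $\max_{S\times S}W=16$. Thus $D(\nu)\le32\epsilon$. ∎
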